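# How Many Matches Does It Take to Beat Proportional Imitation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Each agent meets $m$ of $N$ possible opponents, drawn anonymously at random, in an unknown game with payoffs in $[0,1]$. She learns her average payoff and, through symmetric sampling, the action and average payoff of one other agent. For $m=1$, Schlag [1994] showed that proportional imitation is best among the improving rules, those that never lower expected payoffs. We show that this remains true for every $m<N/2$, with no gain at all from the additional matches, and that it fails for every $m\ge N/2$. The rule "imitate if better" is improving exactly when $m=N/2$ or $m=N$. For $2\le m\le N-2$ and $m\ne N/2$ we also bound from below the worst-case loss of any imitating rule that responds strongly to small payoff differences. Over a wide range of differences the bound is sharp up to the constant in the exponent.

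JEL classification numbers: C72, C79.

Keywords: imitation, random matching, tournaments, improving rules, lower bounds.

## 0. Introduction

An agent who compares her payoff with that of a peer cannot tell how much of the difference is due to their actions and how much to the opponents they happened to meet. Schlag [1994] asks which rules nonetheless never lower expected payoffs, whatever the game, and calls them *improving*. When each agent is matched once, the best such rule is *proportional imitation*: copy a more successful peer with probability equal to the payoff difference, payoffs being scaled to $[0,1]$. The much faster rule "imitate if better" is not improving.

In his closing discussion Schlag notes that "imitate if better" would be preferred if every agent met every opponent, as in the tournament of Kandori, Mailath and Rob [1993]. We study the cases in between. Each agent meets $m$ of the $N$ opponents, and only her average payoff, her *score*, is recorded.

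Scores are accurate to about $1/\sqrt m$. One would therefore expect the best improving rule to become steadily faster as $m$ grows. It does not. As long as $m<N/2$, the improving rules and their expected gains are exactly those of the model with one match. This holds even if the rule is designed with knowledge of $m$ and $N$. The table summarizes the results for imitating rules, which choose only between the two observed actions.

| Opponents met | Net probability of switching | Best improving rule | Is "imitate if better" improving? |
|---|---|---|---|
| $m<N/2$ | linear in the score difference | proportional imitation | no |
| $m=N/2$ | need not be linear | none | yes |
| $N/2<m<N$ | linear for differences below $(N-m)/m$ | none | no |
| $m=N$ | need not be linear | "imitate if better" | yes |

Schlag also concludes that an improving rule must imitate, and that a useful one must randomize and must rely on a bound on payoffs. With three or more actions, the first conclusion fails for $N/2<m<N$. Among imitating rules, the second holds exactly when $m<N/2$, and the third fails exactly when $m=N/2$ or $m=N$.

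These results rest on the demand that expected payoffs never fall, so we also ask what a small loss can buy. Suppose that $2\le m<N/2$, and that an imitating rule is to switch to the better action with net probability at least one half whenever expected payoffs differ by $\delta$ or more. For $\delta$ below an absolute constant, we prove that its worst-case loss is at least $m^{-O(1)}e^{-O(m\delta^2)}$. Once $m\delta^2$ is large compared with $\log m$, a simple threshold rule matches this up to the constant in the exponent. A corresponding bound holds for $N/2<m\le N-2$. At $m=N/2$, by contrast, differences of order $1/\sqrt m$ can be detected with no loss.

Sections 1 and 2 set up the model, and section 3 examines two simple rules. Section 4 proves linearity. Section 5 compares the improving rules, and section 6 contains the lower bound. Section 7 discusses the assumptions and earlier work.

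## 1. The Tournament and Sampling Scenario

There are $N\ge2$ agents of type A and $N$ of type B. We study the agents of type A, who have a finite set of at least two actions. The payoff in a match is a number in $[0,1]$ determined by the two actions played. Nothing else is known about the game. In particular, type B may have any finite number of actions. A *state* assigns an action to each agent.

Fix $1\le m\le N$. In each round a bipartite graph is drawn in which every agent has $m$ distinct opponents of the other type. We assume only that matching is anonymous: the law of the graph is unchanged when the agents of either type are relabelled. One example is the first $m$ days of a randomly seeded round robin. An agent uses the same action in all her matches, and her score is the average of her $m$ payoffs.

Each agent then samples one other agent of her own type, independently of the matching, and sees that agent's action and score. Sampling is *symmetric*: $a$ samples $c$ with the same probability as $c$ samples $a$. Under *random sampling* all other agents are equally likely to be sampled.

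Let $S,T\subseteq\{1,\dots,N\}$ be the sets of opponents of two distinct type A agents. By anonymity:

- the law of $(S,T)$ is the same for every ordered pair of agents, and so equals that of $(T,S)$;
- each of $S$ and $T$ is a uniform $m$-subset;
- the probability of a pair of sets depends only on the size of their intersection.

We fix a pair $(S_0,T_0)$ that has probability $q>0$. For $m<N$ we write

$$w=\frac{N-m}{m},\qquad \ell=\min\{m,N-m\},\qquad \rho=\frac{\ell}{N-\ell}=\min\{w,1/w\}.$$

Note that $\rho<1$ if and only if $m\ne N/2$.

## 2. Updating Rules

An *updating rule* $F$ specifies a distribution $F(i,P,j,R)$ over next actions for an agent who used $i$, scored $P$, and sampled an agent who used $j$ and scored $R$. Rules are Borel measurable, and they may depend on $N$, on $m$, and on the matching and sampling procedures. We identify rules that differ only at observations that can never occur. A rule is *imitating* if it always selects $i$ or $j$.

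As in Schlag [1994], the *expected improvement* EIP is the expected change in an agent's expected payoff, averaged over the type A agents, with the actions of type B held fixed. A rule is *improving* if $\mathrm{EIP}\ge0$ in every game and state. It *dominates* another rule if its EIP is always at least as large. It is *best* in a class of rules if it dominates every member of the class.

A *comparison* is a pair $p,r\in[0,1]^N$ listing the payoffs of two actions against the $N$ opponents. Every comparison arises from some game and state. Write $\bar p$ for the mean of $p$ and $p_S$ for its mean over $S$. For Borel $h:[0,1]^2\to[-1,1]$, define the *gap* and the *flow* by

$$\Delta=\bar r-\bar p,\qquad \Phi_h=E\,h(p_S,r_T).$$

Call $h$ *sound* if $\Delta\Phi_h\ge0$ in every comparison. The *net switching functions* of an imitating rule are

$$h_{ij}(P,R)=F(i,P,j,R)_j-F(j,R,i,P)_i,\qquad i\neq j.$$

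Proportional imitation has $h_{ij}=R-P$, so its flow equals $\Delta$.

**LEMMA 1:** *For an imitating rule,*

$$\mathrm{EIP}=\sum_{i<j}\omega_{ij}\,\Delta_{ij}\,\Phi_{h_{ij}},\qquad \omega_{ij}=\frac1N\sum_{a\text{ uses }i}\ \sum_{c\text{ uses }j}\Pr(a\text{ samples }c),\tag{1}$$

*where gap and flow refer to the comparison of $i$ with $j$. The rule is improving if and only if every $h_{ij}$ is sound. It dominates an imitating rule with net switching functions $h'_{ij}$ if and only if $\Delta\Phi_{h_{ij}}\ge\Delta\Phi_{h'_{ij}}$ for all $i\ne j$ and all comparisons.*

**PROOF:** Let $a$ use $i$ and $c$ use $j$. A switch by $a$ to $j$ gains $\Delta_{ij}$, and a switch by $c$ to $i$ loses the same amount. The two sampling events are equally likely and independent of the matching. Adding their contributions gives (1), and with it both "if" statements.

For the converses, let one agent use $j$ and all others use $i$. Then (1) has a single term, with $\omega_{ij}=1/N$. ∎

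Two further notions will measure the trade-off between speed and safety. The *loss* of $h$ is

$$L(h)=\sup_{p,r}\,(-\Delta\Phi_h)\ge0.$$

The weights in (1) sum to at most $1/2$. Under random sampling, a population split as evenly as possible between two actions has $\omega_{ij}\ge1/4$. In that case the worst expected fall in payoffs therefore lies between a quarter and a half of $\max_{i,j}L(h_{ij})$.

We say that $h$ *resolves* $\delta>0$ if $\Phi_h\ge1/2$ whenever $\Delta\ge\delta$ and $\Phi_h\le-1/2$ whenever $\Delta\le-\delta$. Proportional imitation resolves no $\delta<1/2$.

## 3. Examples

### 3.1 "Imitate if Better"

Here $h=\operatorname{sign}(R-P)$. If $m=N$, scores equal expected payoffs, and Lemma 1 shows that this is a best imitating rule.

For $m<N$ consider the comparison

$$p=(\mu,\dots,\mu),\qquad r=(1,0,\dots,0),\qquad 0<\mu<1/m.\tag{2}$$

The score $r_T$ is $1/m$ with probability $m/N$ and is $0$ otherwise, so the flow is $2m/N-1$. The gap $1/N-\mu$ can have either sign. Hence the rule is not improving if $m\ne N/2$.

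Now let $m=N/2$. Then $|S^c\cap T^c|=|S\cap T|$, so $(S^c,T^c)$ has the same law as $(S,T)$. Since $p_{S^c}=2\bar p-p_S$, and likewise for $r$, the error $Z=r_T-p_S-\Delta$ is symmetric about zero. If $h=\varphi(R-P)$ with $\varphi$ odd and nondecreasing, then

$$\Phi_h=\tfrac12E[\varphi(Z+\Delta)-\varphi(Z-\Delta)],$$

and so $\Delta\Phi_h\ge0$. Thus *"imitate if better" is improving if and only if $m\in\{N/2,N\}$.* In neither case does the argument use a bound on payoffs.

### 3.2 "Imitate if Better by a Margin"

Let $m<N$ and $\delta>0$, and put

$$\tau=m^2\delta^2/\ell.$$

Consider the rule that imitates if and only if $R-P>\delta/2$.

Hoeffding [1963] shows that a sum of $\ell$ draws without replacement from numbers in $[0,1]$ deviates from its mean by $u$ or more with probability at most $2e^{-2u^2/\ell}$. Apply this with $u=m\delta/4$ to $S$ and $T$, or to their complements if $m>N/2$. We obtain

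$$\Pr\big(|r_T-p_S-\Delta|\ge\delta/2\big)\le4e^{-\tau/8}.$$

Outside this event no switch goes to the worse action, and the switch to the better action is made if $|\Delta|\ge\delta$. So for $\tau\ge23$ the rule resolves $\delta$, and

$$L(h)\le4e^{-\tau/8}\le e^{-\tau/16}.\tag{3}$$

By the same estimate, "imitate if better" resolves $\delta=\sqrt{23/m}$ when $m=N/2$. It does so with zero loss.

## 4. Improving Rules

A score $P$ places the total payoff against all $N$ opponents in the interval $[mP,\,mP+N-m]$. Two scores therefore allow either action to be strictly better exactly when $|R-P|<w$. Our main theorem says that net switching must be linear on this whole region.

**THEOREM 2:** *Let $m<N$ and $m\ne N/2$. If $h$ is sound, there is $\sigma\ge0$ such that*

$$h(P,R)=\sigma(R-P)\quad\text{for all }P,R\in[0,1]\text{ with }|R-P|<w.$$

The proof begins with comparisons in which only two opponents are unusual. These give linearity for very small score differences. A larger difference is then made the extreme outcome of a comparison whose gap is nearly zero. Because $m\ne N/2$, the opposite extreme is smaller by the factor $\rho$. All other outcomes thus lie where $h$ is already known to be linear, and this determines $h$ at the new point.

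**PROOF:** We use three preliminary observations.

*Reflection.* The function $\tilde h(P,R)=-h(R,P)$ is also sound. Hence the roles of the two actions may be exchanged.

*Isolation.* For a given $\sigma$ let $\chi(P,R)=h(P,R)-\sigma(R-P)$, so that $\Phi_h=\sigma\Delta+E\chi(p_S,r_T)$. Suppose there are comparisons with arbitrarily small positive gaps in which the outcome $(P,R)$ has probability at least $q$ and $\chi$ vanishes at every other outcome. Soundness then gives $\chi(P,R)\ge0$. Such comparisons with negative gaps give $\chi(P,R)\le0$. If both kinds exist we say that $(P,R)$ is *isolated*, and then $\chi(P,R)=0$.

*A family of comparisons.* Let $\mathcal C(\mu,t,z)$ be the comparison with $p\equiv\mu$, with $r=\mu+t$ on $T_0$, and with $r=\mu-t/w+z$ off $T_0$. Its gap is $z(N-m)/N$. If $|T\setminus T_0|=n$, where $0\le n\le\ell$, then

$$r_T=\mu+c_nt+\frac{nz}{m},\qquad c_n=1-\frac{nN}{m(N-m)}.\tag{4}$$

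Since $m(N-m)=\ell(N-\ell)$, we have $c_\ell=-\rho$. So for $n\ge1$ we have $-\rho\le c_n<1$ and $|c_n|\le\kappa:=\max\{\rho,c_1\}<1$.

**Step 1: small differences, almost everywhere.** Fix $\mu\in(0,1)$ and let $g(t)=h(\mu,\mu+t)$. For small $a,b,z$ take $p\equiv\mu$ and

$$r=\Big(\mu+z-\frac{a+b}N\Big)(1,\dots,1)+(a,b,0,\dots,0).$$

The gap is $z$. According to whether $T\cap\{1,2\}$ is $\{1\}$, $\{2\}$, $\emptyset$ or $\{1,2\}$, the quantity $r_T-\mu-z$ equals

$$u=\frac am-\frac{a+b}N,\qquad v=\frac bm-\frac{a+b}N,\qquad-\frac{a+b}N,\qquad\Big(\frac1m-\frac1N\Big)(a+b).$$

The first two cases have the same positive probability.

All four expressions are nonzero linear forms in $(a,b)$, and translation is continuous in $L^1$. So as $z\to0$ the flow, as a function of $(a,b)$ on a small square, converges in $L^1$ to the flow at $z=0$. The flow is nonnegative for $z>0$ and nonpositive for $z<0$. At $z=0$ it therefore vanishes for almost all $(a,b)$.

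Now $u-v=(a-b)/m$ and $u+v=(a+b)(N-2m)/(mN)$. As $N\ne2m$, we may use $(u,v)$ as coordinates. The vanishing of the flow then takes the form of Pexider's equation,

$$g(u)+g(v)=Q(u+v)\quad\text{for almost all small }(u,v),$$

with $Q$ bounded and measurable. Applying $\partial_u-\partial_v$ in the sense of distributions gives $g'(u)=g'(v)$, so $g'$ is constant near zero. Thus $g(t)=g_0+\sigma_1(\mu)t$ for almost all small $t$. The flow at $z=0$ then equals $g_0$ for almost all small $(a,b)$, so $g_0=0$.

**Step 2: one constant action.** Take $\sigma=\sigma_1(\mu)$ and let

$$J_\mu=\{t:\ 0<\mu+t<1,\ \ 0<\mu-t/w<1\}.$$

This is an open interval containing zero. Since $\rho=\min\{w,1/w\}$, multiplication by any number in $[-\rho,1]$ maps $J_\mu$ into itself.

Suppose that $\chi(\mu,\mu+t)=0$ for almost all $t\in J_\mu\cap(-a,a)$. By step 1 this holds for some $a>0$. Take any $t\in J_\mu$ with $|t|<a/\kappa$. For $n\ge1$ the point $c_nt$ lies in the open set $J_\mu\cap(-a,a)$. By (4), for almost every small $z$ the function $\chi$ vanishes at all outcomes of $\mathcal C(\mu,t,z)$ with $n\ge1$. So $(\mu,\mu+t)$ is isolated.

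Repeating this argument, and then using reflection, we obtain slopes $\sigma_1(\mu)$ and $\sigma_2(\mu)$ such that

$$h(\mu,\mu+t)=\sigma_1(\mu)t,\qquad h(\mu+t,\mu)=-\sigma_2(\mu)t\qquad\text{for every }t\in J_\mu.\tag{5}$$

For distinct $P,R$ close to a given point of $(0,1)$, both formulas apply to $h(P,R)$ and give $\sigma_1(P)=\sigma_2(R)$. Hence $\sigma_1$ and $\sigma_2$ are locally constant and equal, and so they have one common value $\sigma$ on $(0,1)$. From now on $\chi$ refers to this $\sigma$.

**Step 3: a strip around the diagonal.** Let $d_0=w/(2+w)$. We show that $\chi(P,R)=0$ whenever $d=|R-P|<d_0$. This condition is equivalent to $d/w<(1-d)/2$.

First let $0<P\le R<1$. Then $\max\{P,1-R\}\ge(1-d)/2>d/w$. So $d\in J_P$ or $-d\in J_R$, and (5) applies. Reflection covers $0<R\le P<1$.

Next let $P=\mu\in(0,1)$ and $R=\mu+t\in\{0,1\}$. Since $d+d/w<1$, we have $0<\mu-t/w<1$. For small $z$, the outcomes of $\mathcal C(\mu,t,z)$ with $n\ge1$ lie in the part of the strip already treated. So $(P,R)$ is isolated. Reflection covers the other two edges of the square.

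Finally, the comparisons $\mathcal C(0,0,z)$ with $z\downarrow0$ give $\chi(0,0)\ge0$, and $\mathcal C(1,0,z)$ with $z\uparrow0$ give $\chi(1,1)\le0$. Reflection gives the reverse inequalities.

**Step 4: the whole region.** Let $d=R-P$ with $d_0\le d<w$. For $\theta\in[0,1]$ consider

$$p=\begin{cases}P&\text{on }S_0,\\P+\theta(1-P)&\text{off }S_0,\end{cases}\qquad r=\begin{cases}R&\text{on }T_0,\\(1-\theta)R&\text{off }T_0.\end{cases}$$

The gap is $d-\theta(1+d)(N-m)/N$. It changes sign at

$$\theta_0=\frac{Nd}{(N-m)(1+d)}.$$

We have $\theta_0\ge d/2$, and $\theta_0<1$ because $d<w$. If $|S\setminus S_0|=n'$ and $|T\setminus T_0|=n$, then

$$r_T-p_S=d-\theta\,\frac{n'(1-P)+nR}{m}.$$

Here $1-P\ge d$, $R\ge d$ and $n,n'\le\ell$. So at $\theta=\theta_0$ and for $(n',n)\ne(0,0)$, this difference lies in $[-\rho d,\ d-d^2/(2m)]$. Its absolute value is at most $\kappa'd$, where $\kappa'=\max\{\rho,\,1-d_0/(2m)\}<1$.

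Suppose that $\chi$ vanishes wherever $|R-P|<a$, and that $d<a/\kappa'$. Letting $\theta\to\theta_0$ from either side isolates $(P,R)$. Together with reflection, this shows that $\chi$ vanishes wherever $|R-P|<\min\{w,a/\kappa'\}$. Starting from $a=d_0$, finitely many repetitions reach $w$.

Comparisons with constant $p$ and $r$ show that $\sigma\ge0$. ∎

Call an imitating rule *trivial* if all its net switching functions vanish. Such a rule performs exactly like never switching.

**COROLLARY 3:** *If payoffs may be arbitrary real numbers, a nontrivial imitating improving rule exists if and only if $m\in\{N/2,N\}$.*

**PROOF:** Existence was shown in section 3.1. For any other $m$, apply Theorem 2 to the payoff interval $[-M,M]$. It gives $h_{ij}=\sigma_M(R-P)$ for all $P,R\in[-M,M]$ with $|R-P|<2Mw$. Since $|h_{ij}|\le1$, we have $\sigma_M\le1/(2M\min\{1,w\})$. Letting $M\to\infty$ gives $h_{ij}=0$. ∎

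## 5. Maximal Improvement

Below half a tournament, the additional matches are of no use to an improving rule.

**THEOREM 4:** *Let $m<N/2$. A rule is improving if and only if it is imitating and $h_{ij}(P,R)=\sigma_{ij}(R-P)$ with $0\le\sigma_{ij}\le1$ for all $i\ne j$. Its expected improvement is then*

$$\mathrm{EIP}=\sum_{i<j}\omega_{ij}\sigma_{ij}\Delta_{ij}^2,$$

*which does not depend on $m$. In particular, proportional imitation is best among all improving rules.*

**PROOF:** We first show that an improving rule imitates at any observation $(i,P,j,R)$ that can occur. It suffices to find a game and a state in which

- the observation has positive probability,
- only $i$ and $j$ are used, and they have the same positive expected payoff, and
- all other actions always pay zero.

In such a situation no switch gains anything, and any switch to another action makes EIP negative.

If $i\ne j$, let $p$ equal $P$ on $S_0$ and $(1-P)/w$ elsewhere. Let $r$ equal $R$ on $T_0$ and $(1-R)/w$ elsewhere. These payoffs are feasible because $w>1$, and both means equal $m/N$.

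If $i=j$, let everyone use $i$, and take a payoff vector and two sets of opponents that produce the observation. As $2m<N$, some opponent lies in neither set. Change the payoff against that opponent to $1$.

So improving rules are imitating. Since $w>1$, Lemma 1 and Theorem 2 give $h_{ij}=\sigma_{ij}(R-P)$ on all of $[0,1]^2$, and $\sigma_{ij}=h_{ij}(0,1)\le1$. Conversely, such a function has flow $\sigma_{ij}\Delta$. The remaining claims follow from (1). ∎

In Schlag's model the individual does not know $N$. If her rule must be improving in arbitrarily large populations, Theorem 4 applies for every $m$.

We now show that the range $m<N/2$ cannot be extended. For $N/2<m<N$ we have $w<1$. Given $\lambda\in[0,1]$, let $F_\lambda$ be the rule that imitates with probability

$$0\ \text{ if }R\le P,\qquad \lambda\,\frac{R-P}{w}\ \text{ if }0<R-P<w,\qquad 1\ \text{ if }R-P\ge w.$$

The rule $F_1$ is proportional imitation at the increased rate $m/(N-m)$, truncated at one. The rule $F_0$ imitates only when the sampled action is certain to be at least as good.

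**THEOREM 5:** *If $N/2\le m<N$, no rule is best among the imitating improving rules. If $N/2<m<N$, then moreover:*

*i) every $F_\lambda$ is improving;*

*ii) every imitating improving rule is dominated by a rule that uses some $F_{\lambda_{ij}}$ for each pair of actions $\{i,j\}$;*

*iii) if $\lambda\ne\lambda'$, then $F_\lambda$ does not dominate $F_{\lambda'}$;*

*iv) with three or more actions, some improving rule is not imitating.*

**PROOF:** First let $m=N/2$. A best rule must do as well as "imitate if better" when $p$ and $r$ are constant. Hence $h_{ij}=\operatorname{sign}(R-P)$ for $P\ne R$. In (2) with $\mu<1/N$ its flow is then zero, whereas proportional imitation has flow $\Delta>0$. So there is no best rule.

Now let $N/2<m<N$, so that $\ell=N-m$. Let $h_\lambda=\lambda h_1+(1-\lambda)h_0$ be the net switching function of $F_\lambda$. By reflection it suffices to consider $\Delta>0$. Subtracting the unplayed matches from the totals gives

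$$\frac{r_T-p_S}{w}=Z+y,\qquad Z=p_{S^c}-r_{T^c}\in[-1,1],\qquad EZ=-\Delta,\qquad y=\frac{N\Delta}{\ell}.\tag{6}$$

In particular, $r_T-p_S>-w$ at every outcome.

i) By (6), $h_0\ge0$ at every outcome, and $h_1=\min\{1,Z+y\}$. If $y\ge2$ then $h_1=1$. If $y<2$ then $h_1\ge Z+y(1-Z)/2$, and so

$$\Phi_{h_1}\ge-\Delta+\frac{y(1+\Delta)}2\ge\Delta\Big(\frac N{2\ell}-1\Big)>0.$$

Thus $h_0$, $h_1$ and their convex combinations are sound.

ii) Let $h$ be sound, with slope $\sigma$ as in Theorem 2. Since $|h|\le1$, the number $\lambda=\sigma w$ lies in $[0,1]$. We have $h=h_\lambda$ where $|R-P|<w$, and $h\le1=h_\lambda$ where $R-P\ge w$. No other outcome occurs, so $\Phi_h\le\Phi_{h_\lambda}$.

iii) For constant $p,r$ with $0<\Delta<w$ we have $\Phi_{h_1}>0=\Phi_{h_0}$. On the other hand, let $p$ be $0$ on $S_0$ and $1$ elsewhere, and let $r$ be $w+z$ on $T_0$ and $0$ elsewhere, with $z>0$ small. Then $\Delta=mz/N$, $\Phi_{h_0}\ge q$ and $\Phi_{h_1}\le\Delta/w<q$. Since $h_\lambda-h_{\lambda'}=(\lambda-\lambda')(h_1-h_0)$, the claim follows.

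If a best rule existed, then by ii) and Lemma 1 some $F_\lambda$ would dominate both $F_0$ and $F_1$. This contradicts iii).

iv) At an observation $(i,0,j,1)$ with $i\ne j$, choose $j$ with probability $w$ and a third action with probability $1-w$. At all other observations keep the current action. This observation implies that $i$ has expected payoff at most $\ell/N$ and that $j$ has expected payoff at least $m/N$. The new expected payoff is at least $wm/N=\ell/N$, so the rule is improving. ∎

The rules $F_0$ and "imitate if better" are deterministic. By Theorem 4, every deterministic improving rule is trivial when $m<N/2$. A nontrivial imitating improving rule can therefore avoid randomization exactly when $m\ge N/2$.

## 6. The Cost of Faster Rules

Proportional imitation often switches in the wrong direction. It is safe because other switches offset these mistakes. The margin rule of section 3.2 is nearly safe for a different reason: its mistakes are rare. One might hope to combine the two effects in a fast rule whose loss is far below (3). At $m=N/2$ this succeeds completely. The next theorem limits what can be achieved elsewhere.

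**THEOREM 6:** *There are absolute constants $c,C,C'>0$ with the following property. Let $2\le m\le N-2$, $m\ne N/2$ and $0<\delta\le10^{-4}\ell/m$, and put $\tau=m^2\delta^2/\ell$. Then every $h$ that resolves $\delta$ satisfies*

$$L(h)\ge c\,m^{-32}e^{-C\tau}.$$

*If in addition $\tau\ge\max\{23,\log m\}$, the infimum $L^*$ of $L(h)$ over all such $h$ satisfies*

$$e^{-C'\tau}\le L^*\le e^{-\tau/16}.$$

The upper limit on $\delta$ is needed, up to its constant. For $m<N/2$, proportional imitation resolves $\ell/(2m)$ without loss. For $m>N/2$, (6) shows that $F_1$ resolves $2\ell/N$ without loss.

The idea is to draw the game at random and regard the average flow as a function $\Gamma$ of the gap. A nearly sound rule has almost no flow at gap zero, whatever the law of the random payoffs. Varying this law shows that all low-order derivatives of $\Gamma$ at zero, except the first, are tiny. So $\Gamma$ is almost linear on a long interval. Being bounded, it cannot be steep.

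**PROOF:** The letter $C$ denotes absolute constants that may change from line to line. If $L(h)>1/m$ the first bound holds. Otherwise fix any $\varepsilon>0$ with $L(h)\le\varepsilon\le1/m$.

**Step 1: a random game.** Let $f(x)=(1+\cos x)/(2\pi)$ on $[-\pi,\pi]$, and $f=0$ elsewhere. Then $f'$ is Lipschitz on $\mathbb R$, and

$$\hat f(t)=\frac{\sin\pi t}{\pi t(1-t^2)},\qquad\int_{-\pi}^{\pi}\frac{(f')^2}{f}=1.$$

For real $a,b$ with $a^2\le b\le1$, the function

$$f_{a,b}=f+af'+bf''=\frac{1+(1-b)\cos x-a\sin x}{2\pi}\quad\text{on }[-\pi,\pi]$$

is a probability density, because $(1-b)^2+a^2\le1$. Its total variation as a function on $\mathbb R$ is at most $C$.

Draw $\xi_1,\dots,\xi_N$ independently from $f_{a,b}$ and let $\bar\xi$ be their mean. For $|\Delta|\le1/4$ take

$$p\equiv\frac12,\qquad r_n=\frac12+\Delta+\frac{\xi_n-\bar\xi}{8\pi}.$$

Every realization is a comparison with gap exactly $\Delta$. In $r_T$, the variable $\xi_n$ has weight $(1/m-1/N)/(8\pi)$ if $n\in T$ and weight $-1/(8\pi N)$ otherwise. Hence $r_T$ has the law of $\frac12+\Delta+\beta Y$, where

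$$Y=\sum_{n\le\ell}\xi_n-\rho\sum_{n>\ell}\xi_n=:\sum_n\alpha_n\xi_n,\qquad\beta=\operatorname{sign}(N-2m)\,\frac{N-\ell}{8\pi mN}.$$

Note that $\sum_n|\alpha_n|=2\ell$ and $1/(16\pi m)\le|\beta|\le1/(8\pi m)$.

Let $g(y)=h(\frac12,\frac12+\beta y)$ for $|\beta y|\le\frac12$, and $g(y)=0$ otherwise. Put

$$\Gamma_{a,b}(x)=E\,g(x+Y),\qquad\Gamma=\Gamma_{0,0}.$$

For $|\beta x|\le1/4$, the number $\Gamma_{a,b}(x)$ is an average of flows at gap $\beta x$. Therefore

$$\beta x\,\Gamma_{a,b}(x)\ge-\varepsilon\ \text{ for }|\beta x|\le\tfrac14,\qquad\Gamma(\delta/\beta)\ge\tfrac12,\qquad|\Gamma|\le1\ \text{ on }\mathbb R.\tag{7}$$

The bound on the variation of $f_{a,b}$ makes $\Gamma_{a,b}$ Lipschitz with constant $C$. Using (7) at $x=\pm\sqrt{m\varepsilon}$, we find that $G(a,b):=\Gamma_{a,b}(0)$ satisfies

$$|G(a,b)|\le C\sqrt{m\varepsilon}\qquad\text{for }a^2\le b\le1.\tag{8}$$

**Step 2: a generating polynomial.** Let $\nu$ be the density of $Y$ when $a=b=0$. Its Fourier transform is $O(|t|^{-3N})$, so $\nu$ and $\Gamma$ have $2N$ continuous derivatives. With $D=d/dx$, integration by parts gives

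$$G(a,b)=(1-aD+bD^2)^\ell\,(1+\rho aD+\rho^2bD^2)^{N-\ell}\,\Gamma(0).$$

Define the polynomial $H(z)=G(0,z^2)+z\,\partial_aG(0,z^2)$. Using $\rho(N-\ell)=\ell$, we obtain $H(z)=\sum_j\gamma_j\Gamma^{(j)}(0)z^j$, where

$$\sum_j\gamma_jz^j=(1+z^2)^\ell(1+\rho^2z^2)^{N-\ell}+\ell(1-\rho^2)\,z^3(1+z^2)^{\ell-1}(1+\rho^2z^2)^{N-\ell-1}.\tag{9}$$

Thus $\gamma_{2i}\ge\binom\ell i$, and for $i\ge1$

$$\gamma_{2i+1}\ge\ell(1-\rho^2)\binom{\ell-1}{i-1}\ge(1-\rho^2)\binom\ell i.$$

This is where $m\ne N/2$ enters. It gives $\rho\le\ell/(\ell+1)$, and so $1-\rho^2\ge1/(2\ell)$. For any integer $k$ with $2\le k\le\ell$ we have $\binom\ell i\ge(\ell/k)^i$ for all $i\le k$. Consequently

$$\gamma_j\ge\frac{(\ell/k)^{j/2}}{2\ell^{3/2}}\qquad\text{for }0\le j\le k,\ j\ne1.\tag{10}$$

**Step 3: $H$ is small on a real interval.** For $a^2\le b\le1$, differentiating the product density gives

$$\partial_a^2G(a,b)=\sum_{n\ne n'}\alpha_n\alpha_{n'}\,\Psi_{nn'}''(0).$$

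Here $\Psi_{nn'}$ is defined like $\Gamma_{a,b}$, except that $\xi_n$ and $\xi_{n'}$ have density $f$. Since $\ell\ge2$, the sum $Y$ contains two independent terms of weight one whose densities have variation at most $C$. Placing one derivative on each gives $|\Psi''_{nn'}|\le C$. Hence $|\partial_a^2G|\le C\ell^2$.

Let $z\in[-1,1]$ and $s=(m\varepsilon)^{1/4}\le1$. Taylor's formula in $a$, between $0$ and $sz$, together with (8) gives

$$|z\,\partial_aG(0,z^2)|\le C\sqrt{m\varepsilon}/s+C\ell^2s.$$

Therefore

$$|H(z)|\le C\ell^2(m\varepsilon)^{1/4}\qquad\text{for }z\in[-1,1].\tag{11}$$

**Step 4: $H$ is bounded on a complex disc.** Near zero, $1-|\hat f(t)|$ is at least a positive multiple of $t^2$. Also $|\hat f(t)|<1$ for $t\ne0$, and $|t^3\hat f(t)|\le C$. So there is an absolute constant $z_0\in(0,1]$ such that

$$\psi(t):=|\hat f(t)|(1+z_0^2t^2)\le\min\{1,C/|t|\}\qquad\text{for all real }t.$$

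We have $H(z)=\int gV_z$, where $V_z=\sum_j\gamma_j(-z)^j\nu^{(j)}$ is supported in $[-2\pi\ell,2\pi\ell]$. For complex $z$ with $|z|\le z_0$, formula (9) gives

$$|\hat V_z(t)|\le\psi(t)^\ell+\ell\,|t^3\hat f(t)|\,\psi(t)^{\ell-1}\le C\ell\,\psi(t).$$

By Plancherel's theorem, $\|V_z\|_2\le C\ell$. The Cauchy–Schwarz inequality then yields

$$|H(z)|\le C\ell^2\qquad\text{for }|z|\le z_0.\tag{12}$$

**Step 5: the derivatives of $\Gamma$.** On the upper half of the disc $|z|<z_0$, the harmonic function

$$1-\frac2\pi\arg\frac{z_0+z}{z_0-z}$$

equals $1$ on the diameter and $0$ on the arc. It is at least $1/2$ where $|z|\le z_0/3$. Apply the maximum principle to $\log|H|$ with the bounds (11) and (12), and do the same on the lower half. This gives $|H(z)|\le C\ell^2(m\varepsilon)^{1/8}$ for $|z|\le z_0/3$.

Put $K=3/z_0$. Cauchy's estimates, (10) and $\ell\le m$ now give

$$|\Gamma^{(j)}(0)|\le\zeta\,\big(K\sqrt{k/\ell}\big)^j\quad\text{for }0\le j\le k,\ j\ne1,\qquad\text{where }\zeta=Cm^4\varepsilon^{1/8}.\tag{13}$$

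We also need a bound on $\Gamma^{(k)}$ at every point. For independent $\xi_i$ with density $f$, the variables $(f'/f)(\xi_i)$ have mean $0$ and variance $1$. So the $n$-fold convolution of $f$ satisfies

$$\|(f^{*n})'\|_1\le E\Big|\frac1n\sum_{i\le n}\frac{f'}{f}(\xi_i)\Big|\le n^{-1/2}.$$

Choose $k$ disjoint blocks of $n=\lfloor\ell/k\rfloor\ge\ell/(2k)$ variables among $\xi_1,\dots,\xi_\ell$, and place one derivative on each block. This gives

$$\sup_x|\Gamma^{(k)}(x)|\le(2k/\ell)^{k/2}.\tag{14}$$

**Step 6: conclusion.** Take $k=\max\{2,\lceil10^7\tau\rceil\}$. The assumption on $\delta$ gives $\tau\le10^{-8}\ell$, so $k\le\ell$. Let $x_1=\sqrt{k\ell}/20$. Since $(960\pi)^2<10^7$,

$$|\delta/\beta|\le16\pi\sqrt{\tau\ell}\le x_1/3.$$

For $|x|\le x_1$, Taylor's formula with (13), (14) and $k!\ge(k/e)^k$ gives

$$|\Gamma(x)-\Gamma'(0)x|\le\zeta e^{Kk/20}+\big(e\sqrt2/20\big)^k\le\zeta e^{Kk/20}+\tfrac1{20}.$$

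Suppose that $\zeta e^{Kk/20}\le1/20$. Then $|\Gamma(x_1)|\le1$ implies $|\Gamma'(0)|x_1\le11/10$, and so

$$\Gamma(\delta/\beta)\le\frac{11}{30}+\frac1{10}<\frac12.$$

This contradicts (7). Hence $\zeta>e^{-Kk/20}/20$, which gives $\varepsilon\ge c\,m^{-32}e^{-C\tau}$. As $\varepsilon$ may be taken arbitrarily close to $L(h)$, the first claim follows.

When $\tau\ge\max\{23,\log m\}$, the factor $c\,m^{-32}$ can be absorbed into the exponent. The upper bound on $L^*$ is (3). ∎

## 7. Discussion

We first comment on the assumptions and then turn to earlier work.

The rule sees scores, not the payoffs of separate matches. This suits settings in which a peer's annual profit or season's record is public but her individual dealings are not. The results for $m\ge N/2$ also use that opponents are distinct and that matching is the only source of noise.

The proof of Theorem 2 needs only four actions for type B, while that of Theorem 6 uses $N$. We have not classified all sound functions at $m=N/2$, and we have made no attempt to optimize the constants in Theorem 6.

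Theorem 4 carries over to the expected motion of the population. Let $m<N/2$, let sampling be random, and let all type A agents use the same best rule. If action $i$ has share $x_i$ and expected payoff $\mu_i$, the pairing in Lemma 1 gives

$$Ex_i'=x_i+\frac N{N-1}\,x_i\Big(\mu_i-\sum_jx_j\mu_j\Big).$$

This is the replicator step found by Schlag [1994], at exactly the same speed.

The closest work is Schlag [1994, 1998], from which we take the model, the pairing argument of Lemma 1 and the argument for imitation. The 1994 proof of linearity treats one match and lets $N$ tend to infinity. With several matches the attainable distributions of a score are much more restricted, and with a known $N$ that limit is unavailable. Börgers, Morales and Sarin [2004] derive a similar linearity for individual learning. Schlag [1999] and Hofbauer and Schlag [2000] enlarge the number of agents sampled, each reporting a single payoff, and obtain faster improving rules. Theorem 4 shows that enlarging the number of matches behind one report has no such effect below half a tournament.

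Robson and Vega-Redondo [1996] show that replacing tournament play by random matching can change long run outcomes under a given imitation rule. Ania [2000] finds no nontrivial improving rules when agents play against members of their own population. That symmetric errors make "imitate if better" safe is familiar from models with identically distributed additive shocks (see Alós-Ferrer and Schlag [2009]). In section 3.1 the symmetry comes from the matching and holds in every game. The same passage to complements makes $N=2m$ exceptional in the problem of recovering $N$ numbers from their $m$-fold sums (Selfridge and Straus [1958]).

Soundness is a close relative of unbiasedness for a test of the sign of a difference in means. In these terms, the negative part of Corollary 3 is a finite population analogue of the impossibility result of Bahadur and Savage [1956]. Hoeffding [1977] characterizes the symmetric statistics of independent observations whose expectation vanishes under given moment conditions. Orabona [2026] uses this to construct tests for a bounded mean that have exact size and yield confidence intervals of asymptotically optimal width. Those tests use the whole sample, whereas Theorems 2 and 6 concern procedures that see only averages drawn from a finite population. Finally, the passage from a real interval to Taylor coefficients in step 5 of the proof of Theorem 6 is the classical two-constants argument. Complex analysis is used in a similar way for population recovery by Polyanskiy, Suresh and Wu [2017].
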